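# Pathwise convergence of the randomized block proximal method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for randomized block-coordinate methods fix the problem first and require the stepsizes to be independent of the blocks drawn later. We ask what remains true when the sequence of blocks is fixed first. For the adaptive block proximal gradient method of Pérez-Aros and Torregrosa-Belén, we determine exactly which sequences guarantee each of the three usual conclusions. Let $m_k$ be the length of the shortest interval of iterations that contains $k$ and uses every block. All accumulation points are guaranteed to be stationary if and only if $(m_k)$ is bounded. Bounded iterates are guaranteed to have a stationary accumulation point if and only if $\sum_k m_k^{-2}=\infty$. For Kurdyka–Łojasiewicz objectives whose smooth part has a locally Lipschitz gradient, bounded iterates are guaranteed to converge to a stationary point if and only if the averages of $m_k^{-2}$ stay away from zero. Almost every random sequence has the last two properties and lacks the first. Finally, on a fixed $C^\infty$ problem, one constant stepsize chosen after the random seed can produce nonstationary accumulation points with probability arbitrarily close to one.

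## 1 Introduction

Block-coordinate methods update one group of variables at a time, and their behavior depends on the order in which the groups are visited. Powell [14] showed that cyclic coordinate minimization may circle forever among nonstationary points. Since the work of Nesterov [11], drawing the blocks at random has become a standard alternative, also for nonconvex programs [9, 12].

This article concerns the problem
$$\min_{x=(x_1,\dots,x_N)}\ \varphi(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^N g_i(x_i),\tag{$\mathcal P$}$$
where $N\ge2$, $f$ is smooth and each $g_i$ is lower semicontinuous. Pérez-Aros and Torregrosa-Belén [13] proposed a randomized block proximal gradient method for $(\mathcal P)$ that only needs block-wise local Lipschitz continuity of $\nabla f$. They proved that its accumulation points are almost surely stationary.

Their method leaves three choices to the user: a trial stepsize, an element of a set-valued proximal mapping, and the length of a boosted step. Their theorem assumes that these choices are adapted to the blocks drawn so far, and they stress that the proof depends on this [13, Remark 4.5]. We ask whether the conclusion depends on it. The assumption fails, for instance, if one fixes the random seed and then tunes a stepsize. The underlying question is deterministic:

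> Which sequences of blocks work for every problem and every admissible choice at once? Is almost every sequence of this kind?

### 1.1 Related works

Deterministic analyses of nonconvex block methods normally assume an *essentially cyclic* order, in which every block is used in every window of some fixed length. This gives stationarity of accumulation points [18] and, under the Kurdyka–Łojasiewicz (KL) property, convergence of the iterates [3, 5, 20]. An independent random order is almost never essentially cyclic. For convex problems, Tseng and Bertsekas [17] introduced *quasi-cyclic* orders, whose sweeps may grow provided that a series of reciprocal lengths diverges. Our condition (O3) below is of this type, and the idea behind its sufficiency is theirs.

For random orders, convergence under KL-type or error bound conditions is studied in [6, 21, 22], and Markovian orders in [16]. These analyses rest on conditional expectations, so the exceptional null set depends on the problem and on the implementation. A full-measure set of orders that is valid for all problems is known in a different setting, that of alternating projections onto subspaces [10]. We are not aware of necessary and sufficient conditions on the order for nonconvex block methods.

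### 1.2 Main contributions

An *order* is a sequence $(i_k)_{k\in\mathbb N}$ in $\{1,\dots,N\}$. A *window* is a finite interval of $\mathbb N$, and it is *complete* if every block occurs in it. Put
$$m_k:=\min\{|W| : W\text{ is a complete window containing }k\},$$
with $\min\emptyset=\infty$. We consider three conditions, each of which implies the next:
$$\text{(O1)}\ \ \sup_k m_k<\infty,\qquad \text{(O2)}\ \ \liminf_{k\to\infty}\frac1k\sum_{j<k}\frac1{m_j^2}>0,\qquad \text{(O3)}\ \ \sum_{k}\frac1{m_k^2}=\infty .$$
A *run* is any sequence that the method can generate along the given order. Our results are as follows.

- Condition (O1) is necessary and sufficient for all accumulation points of all runs to be stationary. Condition (O3) is necessary and sufficient for every bounded run to have a stationary accumulation point (Theorems 4.2 and 5.3).
- Condition (O2) is necessary and sufficient for every bounded run to converge to a stationary point whenever $\varphi$ is a KL function and $\nabla f$ is locally Lipschitz (Theorems 4.3 and 5.3). The classical rates persist. In all three cases, necessity already holds for plain block gradient descent with stepsize $1/L$.
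- Almost every realization of a stationary ergodic process that uses all blocks satisfies (O2). Hence one set of seeds of probability one serves all such KL problems and all implementations, adapted or not (Corollary 4.4).
- Without the KL property, adaptedness cannot be dropped from [13, Theorem 4.6], even for a fixed $C^\infty$ function, a fixed initial point and a constant stepsize (Theorem 5.4).

### 1.3 Outline of the paper

Section 2 collects the tools we need, and Section 3 recalls the algorithm. Section 4 proves that the three conditions are sufficient. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Notation and preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and use the Euclidean norm. The partial gradient with respect to block $i$ is $\nabla_i f$. The letters $c,C$ denote positive constants that may change from line to line and never depend on an iteration counter.

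The proximal mapping is $\operatorname{prox}_{h}(x):=\operatorname{argmin}_u\{h(u)+\frac12\|u-x\|^2\}$. The prox-boundedness threshold $\tau^h$ is the supremum of those $\tau>0$ for which $h+\frac1{2\tau}\|\cdot\|^2$ is bounded below. We denote the regular subdifferential by $\partial$ and the larger limiting subdifferential by $\partial_L$. A point $x$ is *stationary* if $0\in\partial\varphi(x)$.

### 2.1 The KL property

A *desingularizing function* is a continuous concave function $\psi:[0,r_0[\to\mathbb R_+$ with $\psi(0)=0$ that is $C^1$ with $\psi'>0$ on $]0,r_0[$. We call $\varphi$ a *KL function* if, for every $\bar x\in\operatorname{dom}\partial_L\varphi$, there is such a $\psi$ with
$$\psi'\big(\varphi(x)-\varphi(\bar x)\big)\operatorname{dist}\big(0,\partial_L\varphi(x)\big)\ge1\tag{1}$$
for all $x$ near $\bar x$ satisfying $0<\varphi(x)-\varphi(\bar x)<r_0$. Proper lower semicontinuous (lsc) semialgebraic functions are KL functions.

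If $\varphi$ is constant on a compact set $K\subset\operatorname{dom}\partial_L\varphi$, then a single $\psi$ works on a neighborhood of $K$ [5, Lemma 6]. It can be taken to be a finite sum of the local ones.

### 2.2 Tools from real analysis

We use four classical results.

**(T1) Maximal inequality** [8]. There is an absolute constant $C$ such that every nonnegative sequence $(s_k)$ satisfies
$$\sum_k\Big(\sup_{W\ni k}\frac1{|W|}\sum_{j\in W}s_j\Big)^2\le C\sum_k s_k^2,$$
where the supremum is over windows.

**(T2) Whitney–Glaeser extension** [7], see also [4]. Let $S\subset\mathbb R^d$ and $M>0$. Suppose that $F:S\to\mathbb R$ and $v:S\to\mathbb R^d$ satisfy
$$\|v(x)-v(y)\|\le M\|x-y\|,\qquad |F(x)-F(y)-\langle v(y),x-y\rangle|\le M\|x-y\|^2$$
on $S$. Then $F$ extends to a function on $\mathbb R^d$ whose gradient is $C_dM$-Lipschitz and equals $v$ on $S$. If $S$ is bounded, the extension can be taken with compact support, by multiplying it by a cutoff of sufficiently large radius.

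**(T3) Regularized distance** [15, Chapter VI, Theorem 2]. For every nonempty closed set $S\subset\mathbb R^d$ there is a function $\Delta$, smooth outside $S$, with
$$c\operatorname{dist}(\cdot,S)\le\Delta\le C\operatorname{dist}(\cdot,S),\qquad \|\nabla\Delta\|\le C,\qquad \Delta\,\|\nabla^2\Delta\|\le C.$$
The last two bounds hold outside $S$, and the constants depend only on $d$.

**(T4) Assouad embedding** [2]. There are an integer $d_0$ and a map $\Gamma:\mathbb R\to\mathbb R^{d_0}$ with $c|s-t|\le\|\Gamma(s)-\Gamma(t)\|^2\le C|s-t|$ for all $s,t$.

The next lemma will let us give a block a large partial gradient everywhere except near the points at which that block is selected.

**Lemma 2.1.** *Let $S\subset\mathbb R^d$ be nonempty and closed. There is a bounded function $Q:\mathbb R^d\times\mathbb R\to\mathbb R$ with $C_d$-Lipschitz gradient such that:*

1. *$Q(w,0)=0$ for all $w$, and $\partial_yQ(w,0)=0$ for $w\in S$;*
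2. *on every bounded set, $\partial_yQ(w,y)\ge c\,(|y|+\operatorname{dist}(w,S))$ for some $c>0$.*

*Proof.* Let $H:=(\arctan\Delta)^2$, with $\Delta$ from (T3). Outside $S$, the Hessian of $H$ is bounded and $\|\nabla H\|\le C\sqrt H$. On $S$, both $H$ and $\nabla H$ vanish. Thus $\nabla H$ is $C$-Lipschitz on $\mathbb R^d$.

For $\varepsilon>0$ put $R(w,t):=(H(w)+t^2+\varepsilon)^{1/2}$. The partial gradients of $tR$ are $\frac12(t/R)\nabla H$ and $R+t\,(t/R)$. We have
$$\|\nabla R\|\le C,\qquad |t/R|\le1,\qquad \|\nabla(t/R)\|\le C/R,\qquad |t|+\|\nabla H\|\le CR .$$
So the gradient of $tR$ is $C$-Lipschitz, uniformly in $\varepsilon$. The same holds for the limit $t\sqrt{H+t^2}$, whose gradient is also bounded for $|t|\le\pi/2$.

Define $Q$ by substituting $t=\arctan y$ in this limit. Then $\partial_yQ\ge\sqrt{H+t^2}/(1+y^2)$, with equality at $y=0$. Both assertions follow. ∎

## 3 The block proximal gradient algorithm along a given order

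We work under the hypotheses of [13].

**Assumption 1.**

1. The function $f$ is $C^1$. Every point of $\operatorname{dom}g$ has a convex neighborhood and a constant $L$ such that $\|\nabla_if(x)-\nabla_if(x')\|\le L\|x-x'\|$ whenever $x,x'$ lie in the neighborhood and differ only in block $i$.
2. Each $g_i$ is proper, lsc and prox-bounded.
3. $\inf\varphi>-\infty$.

The following is Algorithm 1 of [13], with the order regarded as an input.

**Algorithm 1.** Take $x^0\in\operatorname{dom}\varphi$, $0<\tau_{\min}<\tau_{\max}$, $a,\alpha>0$ and $\beta\in\,]0,1[$. For $k=0,1,\dots$, with $i=i_k$:

1. Choose $\tau_k\in[\tau_{\min},\min\{\tau_{\max},\tau^{g_i}\}[$.
2. Choose $\hat x^k$, equal to $x^k$ outside block $i$, with $\hat x^k_i\in\operatorname{prox}_{\tau_kg_i}(x_i^k-\tau_k\nabla_if(x^k))$. Put $d^k:=\hat x^k-x^k$.
3. If $\varphi(\hat x^k)>\varphi(x^k)-a\|d^k\|^2$, replace $\tau_k$ by $\beta\tau_k$ and return to Step 2.
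4. Choose $\lambda_k\ge0$ with $\varphi(\hat x^k+\lambda_kd^k)\le\varphi(\hat x^k)-\alpha\lambda_k^2\|d^k\|^2$, and set $x^{k+1}:=\hat x^k+\lambda_kd^k$.

All choices may depend on the entire order. From now on $\tau_k$ is the accepted stepsize, and $s_k:=\|x^{k+1}-x^k\|\ge\|d^k\|$.

We need the following facts, whose proofs in [13] use neither the law of the indices nor adaptedness.

**Proposition 3.1** ([13, Proposition 3.2, Theorem 4.1 and Proposition 4.2]). *Under Assumption 1, the loop in Step 3 is finite, and every run satisfies*
$$\varphi(x^{k+1})\le\varphi(x^k)-\tfrac12\min\{a,\alpha\}\,s_k^2 .\tag{2}$$
*In particular, $\sum_ks_k^2<\infty$. Moreover, $\tau_k$ is bounded away from zero along every bounded subsequence of $(x^k)$.*

**Remark 3.2.** Condition (O1) says that the order is essentially cyclic. Condition (O2) says that, for some $M$, the set $\{k:m_k\le M\}$ has positive lower density.

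For $N=2$, condition (O3) holds as soon as both blocks occur infinitely often. For $N=3$, suppose that the $j$-th sweep repeats each block in turn $\lceil j^b\rceil$ times, with $b>0$. Then (O2) fails, and (O3) holds exactly when $b\le1$.

## 4 Convergence analysis

Fix a run. For a complete window $W$, let $\rho(W):=\sum_{k\in W}s_k$. Let $k(i)$ be the last index in $W$ at which block $i$ is selected, and define the auxiliary point
$$\tilde x(W):=\big(\hat x_1^{k(1)},\dots,\hat x_N^{k(N)}\big).$$
This point and the points $x^k,\hat x^k,x^{k+1}$ with $k\in W$ all lie within $C\rho(W)$ of one another.

**Lemma 4.1.** *Suppose that Assumption 1 holds. Let $W_j$ be complete windows with $\rho(W_j)\to0$, and suppose that $x^{k_j}\to x^*$ for some $k_j\in W_j$. Then $x^*$ is stationary and $\limsup_j\varphi(\tilde x(W_j))\le\varphi(x^*)$.*

*Proof.* Lower semicontinuity gives $x^*\in\operatorname{dom}\varphi$. By Proposition 3.1, there is $\tau_*>0$ with $\tau_k\ge\tau_*$ on all the windows $W_j$. Fix $i$ and let $k=k(i)\in W_j$. Step 2 implies that, for every $u$,
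$$g_i(\hat x_i^k)\le g_i(u)+\langle\nabla_if(x^k),u-\hat x_i^k\rangle+\frac1{2\tau_*}\|u-x_i^k\|^2 .\tag{3}$$
Both $x^k$ and $\hat x^k$ tend to $x^*$ as $j\to\infty$. Hence
$$g_i(x_i^*)\le g_i(u)+\langle\nabla_if(x^*),u-x_i^*\rangle+\frac1{2\tau_*}\|u-x_i^*\|^2 .$$
Summing over the blocks shows that $-\nabla f(x^*)\in\partial g(x^*)$. Taking $u=x_i^*$ in (3) gives the second assertion. ∎

**Theorem 4.2.** *Suppose that Assumption 1 holds.*

1. *Under (O1), every accumulation point of every run is stationary.*
2. *Under (O3), every bounded run has a stationary accumulation point.*

*Proof.* Let $W_k\ni k$ be a complete window of length $m_k$. Under (O1) we have $\rho(W_k)\to0$, since $s_k\to0$. Lemma 4.1 then gives the first assertion.

In general, (T1) and (2) yield
$$\sum_k\frac{\rho(W_k)^2}{m_k^2}\le C\sum_ks_k^2<\infty .$$
Under (O3), it follows that $\rho(W_k)\to0$ along a subsequence. Pass to a further subsequence on which $(x^k)$ converges and apply Lemma 4.1. ∎

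We turn to convergence of the whole sequence. The usual KL argument bounds the length of each sweep by the decrease of $\psi(\varphi-\lim_k\varphi(x^k))$, with a constant that grows with the duration of the sweep. We instead apply the KL inequality on short windows only, and use it to count the iterations needed to reach each level. The length of the remaining steps is then controlled by (2).

**Theorem 4.3.** *Suppose that Assumption 1 and (O2) hold, that $\nabla f$ is locally Lipschitz, and that $\varphi$ is a KL function. Then every bounded run satisfies $\sum_ks_k<\infty$ and converges to a stationary point $x^*$.*

*If (1) holds at $x^*$ with $\psi(r)=Cr^{1-\theta}$, then the convergence is R-linear for $\theta=\frac12$, and $\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$ for $\theta\in\,]\frac12,1[$.*

*Proof.* By (O2), there is $M$ such that $\{k:m_k\le M\}$ has positive lower density. Take every $2M$-th element of this set, together with a shortest complete window containing it. We obtain disjoint complete windows $W_1,W_2,\dots$, in increasing order, with
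$$|W_j|\le M,\qquad b_j:=1+\max W_j\le Cj.\tag{4}$$
Put $\varphi^*:=\lim_k\varphi(x^k)$, $r_j:=\varphi(x^{b_j})-\varphi^*$, $\rho_j:=\rho(W_j)$ and $\tilde x^j:=\tilde x(W_j)$. By (2) and the Cauchy–Schwarz inequality,
$$\rho_j^2\le C(r_{j-1}-r_j).\tag{5}$$
In particular $\rho_j\to0$. By Lemma 4.1, the limit of the run is stationary if it exists. If some $r_j$ vanishes, the run is eventually constant, so we assume that all $r_j$ are positive.

*Step 1: estimates at the auxiliary points.* For $k=k(i)\in W_j$, the optimality condition of Step 2 reads $-\nabla_if(x^k)-d_i^k/\tau_k\in\partial g_i(\tilde x_i^j)$. The stepsizes are bounded away from zero, and $\nabla f$ is Lipschitz on a ball containing all the points involved. Therefore
$$\operatorname{dist}\big(0,\partial\varphi(\tilde x^j)\big)\le C\rho_j .\tag{6}$$
For the same $k$ we have $x_i^{k+1}=x_i^{b_j}$, and Step 4 gives $\varphi(x^{k+1})\le\varphi(\hat x^k)$. Thus
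$$g_i(x_i^{b_j})-g_i(\tilde x_i^j)\le f(\hat x^k)-f(x^{k+1})\le\langle\nabla_if(\tilde x^j),\tilde x_i^j-x_i^{b_j}\rangle+C\rho_j^2 .$$
Summing over $i$ and expanding $f$ at $\tilde x^j$, we get
$$r_j\le\varphi(\tilde x^j)-\varphi^*+C\rho_j^2 .\tag{7}$$

Let $K$ be the compact set of accumulation points of $(\tilde x^j)$. Suppose that $\tilde x^j\to\bar x$ along a subsequence. Then $\bar x$ is stationary by Lemma 4.1. Along this subsequence, (7), Lemma 4.1 and lower semicontinuity give
$$\varphi^*\le\liminf\varphi(\tilde x^j)\le\limsup\varphi(\tilde x^j)\le\varphi(\bar x)\le\varphi^*.$$
Hence $\varphi=\varphi^*$ on $K$ and $\varphi(\tilde x^j)\to\varphi^*$. Let $\psi$ be a desingularizing function valid near $K$.

*Step 2: counting iterations.* Let $j$ be large. If $\varphi(\tilde x^j)-\varphi^*\ge r_j/2$, then (1), (6) and the concavity of $\psi$ give $\rho_j\ge c/\psi'(r_j/2)$. Otherwise (7) gives $\rho_j^2\ge cr_j$. By (5),
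$$r_{j-1}-r_j\ge c\min\{r_j,\ \psi'(r_j/2)^{-2}\}.$$
Consequently, for all integers $\nu\ge\nu_0$ with $\nu_0$ large, the number of indices $j$ with $2^{-\nu-1}<r_j\le2^{-\nu}$ is at most
$$n_\nu:=C\big(1+2^{-\nu}\psi'(2^{-\nu-2})^2\big).$$
Let $T_\nu$ be the first $k$ with $\varphi(x^k)-\varphi^*\le2^{-\nu}$. By (4),
$$T_{\nu+1}\le C\sum_{\mu=\nu_0}^{\nu}n_\mu .\tag{8}$$

*Step 3: length.* By (2) and the Cauchy–Schwarz inequality,
$$\sum_{T_\nu\le k<T_{\nu+1}}s_k\le C\,(2^{-\nu}T_{\nu+1})^{1/2}.\tag{9}$$
We insert (8), use the subadditivity of the square root and exchange the sums. This gives
$$\sum_{k\ge T_{\nu_0}}s_k\le C\sum_{\mu\ge\nu_0}2^{-\mu/2}\sqrt{n_\mu}\le C\sum_{\mu\ge\nu_0}\big(2^{-\mu/2}+2^{-\mu}\psi'(2^{-\mu-2})\big).$$
The last series converges because $\psi'$ is nonincreasing and integrable near $0$. So the run has finite length and converges to a point $x^*$.

For the rates, note that now $K=\{x^*\}$, so we may take $\psi(r)=Cr^{1-\theta}$. Then (8) gives $T_\nu\le C\nu$ if $\theta=\frac12$, and $T_\nu\le C2^{(2\theta-1)\nu}$ if $\theta>\frac12$. By (9), the length of the run after iteration $T_\nu$ is $O(\sqrt\nu\,2^{-\nu/2})$ in the first case and $O(2^{-(1-\theta)\nu})$ in the second. The stated rates follow. ∎

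**Corollary 4.4.** *Let $(i_k)$ be a stationary ergodic process with $\mathbb P(i_0=i)>0$ for every $i$. There is an event of probability one, depending only on this process, on which the following hold for every problem satisfying Assumption 1 and every bounded run.*

1. *For every $\varepsilon>0$, the indices $k$ for which $x^k$ is farther than $\varepsilon$ from the set of stationary points have density zero.*
2. *If $\varphi$ is a KL function and $\nabla f$ is locally Lipschitz, the conclusions of Theorem 4.3 hold.*

*Proof.* Let $q_M$ be the probability that $\{0,\dots,M-1\}$ is complete. By ergodicity, $q_M\to1$. By Birkhoff's theorem, almost surely the set $\{k:m_k\le M\}$ has lower density at least $q_M$ for every $M$. This implies (O2), and hence the second assertion.

By Lemma 4.1 and boundedness, only finitely many $k$ with $m_k\le M$ can belong to the set in the first assertion. Its upper density is therefore at most $1-q_M$ for every $M$. ∎

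The second assertion applies to bounded runs on all the matrix factorization models of [13], since there $f$ is a polynomial and $g$ is semialgebraic.

## 5 Counterexamples

In this section $g=0$, $\lambda_k=0$, $\nabla f$ is $1$-Lipschitz, and the stepsize is a constant $\tau\le1$. We take $a\le\frac12$, so that the descent lemma rules out backtracking. Other values of $a$ are covered by rescaling $f$ and $\tau$. Algorithm 1 is then plain block gradient descent.

### 5.1 Necessity of the three conditions

We first construct a gradient descent trajectory that dissipates energy at least at a prescribed summable rate and keeps well away from its own past. The use of a fractal curve for such a purpose goes back to Whitney [19].

**Lemma 5.1.** *There are absolute constants $d,c,C$ with the following property. For every summable sequence of positive numbers $(e_n)$, there are a bounded function $F:\mathbb R^d\to\mathbb R$ with $\frac12$-Lipschitz gradient and a bounded sequence with $z^{n+1}=z^n-\nabla F(z^n)$, such that $F(z^n)\to0$ and, for all $n<l$,*
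$$\|z^n-z^l\|^2\ge c\sum_{n\le j<l}e_j,\qquad F(z^n)\le C\Big(\sum_{j\ge n}e_j+\|\nabla F(z^n)\|^2\Big).$$

*Proof.* Let $P$ be a positive integer, to be fixed below. Until then, all constants are absolute and independent of $P$. Put
$$\sigma(t):=\sum_je_j\operatorname{sech}(t-j/P),\qquad E(t):=\int_0^t\sigma .$$
The function $\sigma$ is positive, bounded and integrable, and $|\sigma'|,|\sigma''|\le\sigma$. In particular $\sigma(t')\le\exp(|t-t'|)\,\sigma(t)$.

Take a smooth probability density $\omega$ supported in $[0,1]$, a number $\varepsilon\in\,]0,1[$, and $\Gamma$ from (T4). Define the bounded curve
$$Z(t):=\Big(\int\Gamma\big(E(t+\varepsilon s)\big)\,\omega(s)\,ds,\ \ \sqrt{\sigma(t)}\cos t,\ \ \sqrt{\sigma(t)}\sin t\Big).$$
Its first component is within $C\sqrt{\varepsilon\sigma(t)}$ of $\Gamma(E(t))$.

If $t'-t\ge1$, then $\sigma(t)$ and $\sigma(t')$ are at most $2(E(t')-E(t))$. For a small absolute $\varepsilon$, which we now fix, the first component thus gives $\|Z(t)-Z(t')\|^2\ge c(E(t')-E(t))$. If $0<t'-t\le1$, the last two components give $\|Z(t)-Z(t')\|\ge\sqrt{\sigma(t)}\sin(t'-t)$. In both cases,
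$$\|Z(t)-Z(t')\|^2\ge c\min\{1,t'-t\}\,\big(E(t')-E(t)\big).\tag{10}$$
In the first component of $Z$ we can move derivatives onto $\omega$. Since $\omega'$ and $\omega''$ have integral zero, we obtain
$$\|Z'(t)\|+\|Z''(t)\|\le C\sqrt{\sigma(t)}.\tag{11}$$

Set $z^n:=Z(n/P)$, $v^n:=z^n-z^{n+1}$ and $F_n:=\sum_{j\ge n}\|v^j\|^2$. By (11), $\|v^n\|\le C\sqrt{\sigma(n/P)}/P$. We check the hypotheses of (T2) for these data. Let $n<l$, $t=n/P$, $t'=l/P$ and $D=\|z^n-z^l\|$. For $q\in\{n,l\}$,
$$F_n-F_l-\langle v^q,z^n-z^l\rangle=\sum_{n\le j<l}\langle v^j-v^q,v^j\rangle.\tag{12}$$

- If $t'-t\le1$, then (11) gives $\|v^j-v^q\|\le C\sqrt{\sigma(t)}\,(t'-t)/P$ for $n\le j\le l$. By (10), this is at most $CD/P$. The modulus of (12) is at most $C\sigma(t)(t'-t)^2/P\le CD^2/P$.
- If $t'-t\ge1$, then (10) gives $\|v^n\|+\|v^l\|\le CD/P$ and $F_n-F_l\le C(E(t')-E(t))/P\le CD^2/P$.

So (T2) applies with $M=C/P$. Fix $P$ so large that the compactly supported extension $F$ has a $\frac12$-Lipschitz gradient. Then $F(z^n)=F_n\to0$ and $\nabla F(z^n)=v^n$.

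The first claimed inequality follows from (10) and $\sigma(j/P)\ge e_j$. For the second, we use $\int_t^\infty\operatorname{sech}\le2\operatorname{sech}t$ for $t\ge0$ to get
$$F_n\le C\int_{n/P}^\infty\sigma\le C\Big(\sum_{j\ge n}e_j+\sigma(n/P)\Big).$$
Finally, $\sigma(n/P)\le C\|v^n\|^2$ by (10). ∎

We can now realize any bounded block path with square-summable steps as part of a run.

**Proposition 5.2.** *Consider an order in which every block occurs infinitely often. Let $u^k=(u_1^k,\dots,u_N^k)$ be a bounded sequence such that $u^{k+1}$ differs from $u^k$ only in block $i_k$. Suppose that $\|u^{k+1}-u^k\|^2\le e_k$, where $e_k>0$ and $\sum_ke_k<\infty$.*

*Then there are $\varepsilon>0$, a bounded function $f$ with $1$-Lipschitz gradient, and a bounded run $x^k=(\varepsilon u^k,z^k,0)$ with unit stepsize, such that:*

1. *$\|\nabla f(x^k)\|\ge c\operatorname{dist}\big(u^k,\{u^l:i_l=i\}\big)$ for all $k$ and $i$;*
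2. *$f$ vanishes at each of its stationary points;*
3. *for every bounded set $B$ there is $C$ such that each nonstationary $x\in B$ admits a complete window $W$ with*
$$\sum_{j\in W}e_j\le C\|\nabla f(x)\|^2,\qquad f(x)\le C\Big(\sum_{j\ge\max W}e_j+\|\nabla f(x)\|^2\Big).$$

*Proof.* Block $i$ will consist of the variables $(u_i,z_i,y_i)$, with $z_i\in\mathbb R^d$ and $y_i\in\mathbb R$.

For each $i$, apply Lemma 5.1 to the numbers $e_k+e_{k+1}$, listed along the indices with $i_k=i$. Call the resulting function $F_i$. Let $z_i^k$ advance one step along the resulting trajectory whenever $i_k=i$, and stay fixed otherwise. Summing over the blocks gives
$$\|z^k-z^l\|^2\ge c\sum_{j=k}^{l}e_j\qquad(k<l).\tag{13}$$

Put $w^k:=(\varepsilon u^k,z^k)$. At $w^k$ prescribe the value $0$ and the gradient $(\varepsilon(u^k-u^{k+1}),0)$. By (13), the gradients prescribed at $w^k$ and $w^l$ both have norm at most $C\varepsilon\|w^k-w^l\|$. So (T2) provides a bounded extension $F_0$ with $C\varepsilon$-Lipschitz gradient.

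Let $S_i$ be the closure of $\{w^k:i_k=i\}$, and let $Q_i$ be given by Lemma 2.1 for $S_i$. With $w=(u,z)$, define
$$f(w,y):=\sum_{i=1}^NF_i(z_i)+F_0(w)+\varepsilon\sum_{i=1}^NQ_i(w,y_i).$$
Fix $\varepsilon$ so small that $\nabla f$ is $1$-Lipschitz.

At $x^k:=(w^k,0)$, the functions $Q_i$ do not contribute to $\nabla_wf$. Also $\partial_{y_{i_k}}f(x^k)=0$, because $w^k\in S_{i_k}$. A unit gradient step in block $i_k$ therefore leads from $x^k$ to $x^{k+1}$.

By Lemma 2.1, on every bounded set we have
$$\|\nabla f(w,y)\|\ge c\Big(\|y\|+\max_i\operatorname{dist}(w,S_i)\Big).\tag{14}$$
This proves the first assertion. It also shows that a stationary point has the form $(w,0)$ with $w\in S_1\cap S_2$. As the points $w^k$ are distinct, such a point is an accumulation point of the run. Since $f(x^k)\to0$, the second assertion follows.

Finally, let $x\in B$ with $G:=\|\nabla f(x)\|>0$. By (14), each block is selected at some iterate within distance $CG$ of $x$. Let $k$ and $l$ be the smallest and the largest of these $N$ indices. The window $W=\{k,\dots,l\}$ is complete, and (13) gives $\sum_{j\in W}e_j\le CG^2$. By Lipschitz continuity, $\|\nabla f(x^l)\|\le CG$ and $f(x)\le f(x^l)+CG^2$. Lemma 5.1 gives $f(x^l)\le C\big(\sum_{j\ge l}e_j+\|\nabla f(x^l)\|^2\big)$, which completes the proof. ∎

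**Theorem 5.3.** *Fix an order. In each of the following cases there are a function $f$, bounded below and with $1$-Lipschitz gradient, and a bounded run with unit stepsize having the stated property.*

1. *If (O1) fails, the run has a nonstationary accumulation point.*
2. *If (O2) fails, $f$ is a KL function and the run does not converge to a stationary point.*
3. *If (O3) fails, no accumulation point of the run is stationary.*

*Proof.* If some block occurs only finitely often, take $f=\frac14\|\cdot\|^2$ and an initial point with no zero block. The run converges to a nonstationary point, which settles all three cases. From now on every block occurs infinitely often, and we use Proposition 5.2.

*Case 1.* There are arbitrarily long incomplete windows. So we can find a block $i$ and disjoint windows $V_1,V_2,\dots$ that all miss block $i$, with $|V_j|\ge2^{j+1}N$. In $V_j$ some block occurs at least $2^{j+1}$ times.

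Let $u^k\in\mathbb R^N$ start at $0$. During $V_j$, move the coordinate of that block from $0$ to $1$ and back, in steps of length $2^{-j}$. Make no other moves. The numbers $e_k:=\|u^{k+1}-u^k\|^2+2^{-k}$ are summable.

We have $u^l=0$ whenever $i_l=i$, while $\|u^k\|=1$ infinitely often. Proposition 5.2(1) gives $\limsup_k\|\nabla f(x^k)\|>0$.

*Case 2.* By the Cauchy–Schwarz inequality, the averages of $1/m_k$ also have lower limit zero. Choose integers $0=n_0<n_1<\cdots$ with $n_j\ge2n_{j-1}$ and
$$\sum_{k<n_j}\frac1{m_k}\le4^{-j}n_j .$$
Call $\{n_{j-1},\dots,n_j-1\}$ the $j$-th epoch. Some block occurs in it at least $n_j/(2N)$ times.

Let $u^k\in[0,1]^N$ start at $0$. During the $j$-th epoch, move the coordinate of that block in equal steps from one endpoint of $[0,1]$ to the other. Then $(u^k)$ does not converge, and neither will the run. For $k$ in the $j$-th epoch put
$$e_k:=\frac{4N^2}{n_j^2}+\frac{\gamma_j^2}{m_k},\qquad\text{where }\gamma_j:=\frac{2^j}{n_j}.$$
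Then $\|u^{k+1}-u^k\|^2\le e_k$ and $\sum_{k\ge n_{j-1}}e_k\le C/n_j$.

It remains to verify the KL property. It is automatic at nonstationary points, and $f=0$ at stationary points. So it suffices to prove (1) on bounded subsets of $\{f>0\}$, with reference value $0$. We use a multiple of the desingularizing function
$$\psi(r):=2\sqrt r+\sum_{j\ge1}2^{-j}\frac{n_jr}{1+n_jr}.$$

Take $x$ in such a subset and put $G:=\|\nabla f(x)\|>0$. Let $W$ be given by Proposition 5.2(3), and suppose that it ends in the $j$-th epoch. Every $k\in W$ has $m_k\le|W|$, and $(\gamma_j)$ is nonincreasing. Thus $\sum_{k\in W}e_k\ge\gamma_j^2$, and
$$G\ge c\gamma_j,\qquad f(x)\le C(1/n_j+G^2).$$
If $G^2\ge1/n_j$, then $\psi'(f(x))\,G\ge f(x)^{-1/2}G\ge c$. Otherwise $n_jf(x)\le2C$, and
$$\psi'(f(x))\,G\ge\frac{2^{-j}n_j}{(1+2C)^2}\,c\gamma_j=\frac{c}{(1+2C)^2}.$$
Hence $f$ is a KL function.

*Case 3.* Let $\delta_i(k)$ be the distance from $k$ to $\{l:i_l=i\}$, and let $\delta(k):=\max_i\delta_i(k)\ge1$. Then $m_k\le3\delta(k)$. Put $\vartheta_i^k:=\delta_i(k)/\delta(k)\in[0,1]$. Since $\delta_i$ and $\delta$ are $1$-Lipschitz,
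$$\vartheta^k_{i_k}=0,\qquad\max_i\vartheta_i^k=1,\qquad|\vartheta_i^{k+1}-\vartheta_i^k|\le\frac2{\delta(k)}\le\frac6{m_k}.$$

Let each block of $u^k$ consist of $N$ complex numbers of modulus one, regarded as $2N$ real variables. We require that, for each $i$, the product over all blocks of their $i$-th entries be $\exp(\sqrt{-1}\,\vartheta_i^k)$. This is maintained by rotating only the entries of block $i_k$ at step $k$. Then $\|u^{k+1}-u^k\|^2\le e_k:=36N/m_k^2$, and $(e_k)$ is summable.

Given $k$, choose $i$ with $\vartheta_i^k=1$. If $i_l=i$, then $\vartheta_i^l=0$. Comparing the two products gives $\sqrt N\,\|u^k-u^l\|\ge2\sin\frac12$. Proposition 5.2(1) now yields $\inf_k\|\nabla f(x^k)\|>0$. ∎

### 5.2 A fixed problem and a stepsize that depends on the seed

An independent random order almost surely repeats a block arbitrarily many times in a row, so it violates (O1). However, the function given by Theorem 5.3 depends on the order. We now fix the problem and the initial point, and let only one real number depend on the seed. The function is a variant of the classical spiral examples for gradient methods [1].

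**Theorem 5.4.** *Let the indices be independent with $\mathbb P(i_k=i)=p_i>0$, and let $\eta\in\,]0,1[$. There are a bounded $C^\infty$ function $f$ with $\|\nabla^2f\|\le1$, a point $x^0$, and a random variable $\tau\in[\frac12,1]$ with the following property. With probability at least $1-\eta$, the run from $x^0$ with constant stepsize $\tau$ is bounded and has a nonstationary accumulation point.*

*Proof.* The first block is $w\in\mathbb R^3$ and the second is $y\in\mathbb R$. The function will not depend on the other blocks.

*Step 1: a spiral corridor.* Take a smooth simple closed plane curve of length $4$, parametrized by arclength $\theta$ modulo $4$, that is straight for $0\le\theta\le1$. Use normal coordinates $(\theta,\nu)$ near it, and let $z$ be the third coordinate of $\mathbb R^3$. Let $b\ge0$ be smooth, $4$-periodic, not identically zero, and zero on $[0,3]$. Put
$$\ell:=\theta-b(\theta)z^2.$$

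On a thin region $|\nu|<\nu_0$, $|z|<z_0$, we have $\partial_\theta\ell\ge\frac12$ and $\frac12\le\|\nabla\ell\|\le2$. The flow of $\nabla\ell$ preserves $\nu$ and increases $\theta$. In each turn it multiplies $z$ by a positive factor that is at most some $q<1$.

Let $\mathcal U$ be the open set swept out at positive times by the flow lines issuing from
$$D:=\{\theta=-1,\ |\nu|<\nu_0,\ qz_0<z<z_0\}.$$
No flow line returns to $D$. Hence $\theta$ and $\ell$ lift to real-valued functions on $\mathcal U$. If $\pi:\mathcal U\to D$ is the projection along flow lines, then $(\ell,\pi)$ is a diffeomorphism from $\mathcal U$ onto $]{-1},\infty[\,\times D$. On the part $4j\le\ell\le4j+3$ we have $\ell=\theta$. On the *lane* $4j\le\ell\le4j+1$, the gradient $\nabla\ell$ is a constant unit vector.

Fix a closed disc $D_0\subset D$, and let $w^0$ be the point with $\ell=0$ that projects to its center. Let $\chi=\chi_0(\ell)\chi_1(\pi)$ be a smooth cutoff. Here $\chi_0=0$ for $\ell\le-\frac23$ and $\chi_0=1$ for $\ell\ge-\frac13$, while $\chi_1\in C_c^\infty(D)$ equals $1$ near $D_0$.

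Also fix $h\in C_c^\infty(\mathbb R^3)$, a product of cutoffs in $\theta$, $\nu$ and $z$, with two properties. It vanishes unless $2<\theta<3$ modulo $4$. It equals $1$ at the points of $\pi^{-1}(D_0)$ with $\frac94\le\theta\le\frac{11}4$ modulo $4$.

*Step 2: the function.* Let $A\ge0$ be smooth and positive exactly on $]1,4[$. Let $B$ be smooth with $0\le B\le1$, equal to $1$ on $[-\frac14,\frac54]$, and supported in $]{-\frac12},\frac32[$. For numbers $0<\delta_j\le\varepsilon_j$, with $(\varepsilon_j)$ decreasing, put
$$v(t):=\sum_{j\ge0}\big(\varepsilon_jA(t-4j)+\delta_jB(t-4j)\big),\qquad F(w):=\chi(w)\int_{\ell(w)}^\infty v(t)\,dt,$$
with $F=0$ outside $\mathcal U$.

The $j$-th term of $F$ belongs to $C_c^\infty(\mathcal U)$, and its $C^{j+2}$ norm is at most $C_j\varepsilon_j$. So $F\in C_c^\infty(\mathbb R^3)$ and $\|\nabla^2F\|\le\frac12$ if the $\varepsilon_j$ are small enough. Define
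$$f(w,y):=F(w)+\kappa\,h(w)\sin y,\qquad x^0:=(w^0,0),$$
with $\kappa>0$ so small that $\|\nabla^2f\|\le1$. At $y=0$ we have $\nabla_wf=\nabla F$ and $\partial_yf=\kappa h(w)$.

For $\tau\in[\frac12,1]$, consider $w^{n+1}=w^n-\tau\nabla F(w^n)$ and write $\ell_n:=\ell(w^n)$. On the compact set $\{4j\le\ell\le4j+4,\ \pi\in D_0\}$ we have $-\nabla F=v(\ell)\nabla\ell$ and $v\le C\varepsilon_j$. A step from this set changes $\ell$ by $\tau v\|\nabla\ell\|^2+O(C_jv^2)$. It changes $\pi$ by only $O(C_jv^2)$, because $\pi$ is constant along flow lines. The total displacement of $\pi$ during the $j$-th turn is therefore $O(C_j\varepsilon_j)$.

We fix the $\varepsilon_j$ so small that, for all admissible $\delta_j$ and $\tau$, the sequence $(w^n)$ stays in $\pi^{-1}(D_0)$ and
$$\tfrac1{16}v(\ell_n)\le\ell_{n+1}-\ell_n\le8v(\ell_n)\le\tfrac14 .\tag{15}$$
We also require $8\varepsilon_j\|A'\|_\infty\le1$.

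Since $v>0$ on $[0,\infty[$, we have $\ell_n\to\infty$, and $h(w^n)=1$ at least once per turn. Moreover, there are integers $M_j$, independent of $\tau$ and of all the $\delta$'s, such that $\ell_n\in[4j+2,4j+3]$ for at most $M_j$ indices $n$.

*Step 3: arrival times.* Let $T_j(\tau)$ be the first $n$ with $\ell_n\ge4j+2$. The numbers $\delta_{j+1},\delta_{j+2},\dots$ do not affect $v$ on $[0,4j+\frac72]$, so they do not affect $T_j$. We claim that, with $\delta_0,\dots,\delta_{j-1}$ fixed,
$$\delta_jT_j(\tau)\to1/\tau\qquad\text{as }\delta_j\to0.\tag{16}$$

By (15) and the bound on $A'$, the sequence enters the $j$-th lane at a point with $\ell\le4j+8\delta_j$. Each step inside the lane increases $\ell$ by exactly $\tau\delta_j$. So the lane contains $1/(\tau\delta_j)+O(1)$ iterates. For $0<\xi<\frac14$, at most $32\xi/\delta_j+2$ further iterates have $\ell_n$ within $\xi$ of $[4j,4j+1]$. On the rest of $[0,4j+2]$, the function $v$ has a positive lower bound independent of $\delta_j$. Letting $\delta_j\to0$ and then $\xi\to0$ proves (16).

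*Step 4: choice of the $\delta_j$ and of $\tau$.* Call an integer $n\ge1$ *$j$-quiet* if block 2 is not drawn between the $n$-th and the $(n+M_j+1)$-th draws of block 1. This event has probability at least $p_1^{M_j+1}$. Such events are independent for values of $n$ spaced by $M_j+1$.

We construct the $\delta_j$ together with finite deterministic families $\mathcal I_j$ of nondegenerate closed intervals, starting from $\mathcal I_{-1}=\{[\frac12,1]\}$. Suppose that $\mathcal I_{j-1}$ is given. To $I=[\tau',\tau'']\in\mathcal I_{j-1}$ associate the range of integers
$$R(I):=\{n: T_j(\tau'')\le n<T_j(\tau')\}.$$
By (16), its size tends to infinity as $\delta_j\to0$. Fix $\delta_j$ so small that, with probability at least $1-2^{-j-1}\eta$, each of these finitely many ranges contains a $j$-quiet integer.

For $n\in R(I)$, the function $\tau\mapsto\min\{\ell_n,4j+3\}$ is continuous and unaffected by later choices. By the intermediate value theorem, $\ell_n=4j+2$ for some $\tau\in I$. Hence there is a nondegenerate closed interval $I(n)\subset I$ on which $\ell_{n-1}<4j+2<\ell_{n+1}$. Let $\mathcal I_j$ consist of all the intervals $I(n)$. For $\tau\in I(n)$, every iterate of the $j$-th turn at which $h\ne0$ has its index in $\{n,\dots,n+M_j\}$.

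With probability at least $1-\eta$, the required quiet integers exist for all $j$. On this event, choose the smallest one at each stage. This selects nested intervals $I_j\in\mathcal I_j$, and we let $\tau$ be the smallest point of their intersection. Off this event, put $\tau=1$. Then $\tau$ is measurable.

On the good event, block 2 is drawn only at points where $h=0$. By induction, $y$ remains $0$ and the first block follows the bounded sequence $(w^n)$. Since $h(w^n)=1$ infinitely often, the run has an accumulation point at which $\partial_yf=\kappa\neq0$. ∎

**Remark 5.5.** For each fixed $\tau$, the run in Theorem 5.4 is adapted, so its accumulation points are almost surely stationary by [13, Theorem 4.6]. The theorem shows that the corresponding null sets, taken together over $\tau\in[\frac12,1]$, cover an event of probability at least $1-\eta$.

## 6 Conclusions and future work

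The guarantees that an order provides for the block proximal gradient method are determined by the sequence $(m_k^{-2})$. Its infimum governs stationarity of all accumulation points, its lower average governs convergence under the KL property, and its sum governs the existence of a stationary accumulation point. Adaptedness is thus a real hypothesis in the theorem of [13]. It can be dropped for bounded runs on KL problems with locally Lipschitz gradient.

Two questions remain open. First, Theorem 4.3 uses local Lipschitz continuity of the full gradient, whereas Theorem 4.2 only needs Assumption 1. We do not know the exact condition on the order for KL convergence under block-wise Lipschitz continuity alone. Second, our necessity proofs use general functions with Lipschitz gradient. A condition weaker than (O2) may suffice for semialgebraic problems, and it would be interesting to identify the exact one.
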